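# Asymptotically exact robustness-consistency tradeoffs for learning-augmented metrical task systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much worst-case performance an algorithm for *metrical task systems* (MTS) must give up to stay within a factor $c$ of untrusted advice. For each fixed $c>1$, on any metric space with a strictly $C$-competitive algorithm, we give a randomized $c$-consistent algorithm with robustness $\rho(c)C+\mathcal O_c(C^{2/3})$, where $\rho$ is an explicit function. We prove that, as $C\to\infty$, no constant smaller than $\rho(c)$ is valid for all metric spaces. The same constant is optimal for convex function chasing in the worst case over $n$-dimensional norms, as $n\to\infty$. For deterministic MTS algorithms, the optimal constant is $\left(\frac{c+1}{c-3}\right)^2$ when $c>3$ and is infinite otherwise. At one end of the randomized curve, $\rho(1+\epsilon)\sim e^{1+2/\epsilon}$. At the other, for large $C$, robustness $(1+\delta)C$ is compatible with consistency $(2+o(1))\ln(1/\delta)$, whereas a black-box rule for combining two arbitrary algorithms needs $2^{\Omega(1/\delta)}$.

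## 1 INTRODUCTION

In the *metrical task systems* (MTS) problem, a player moves through a metric space in response to cost functions that arrive online, paying for its movement and for the cost of each state it occupies. Special cases include *convex function chasing* (CFC) and $k$-*server*. The competitive ratios of these problems grow with their size. On $n$ points, the deterministic ratio of MTS is $2n-1$ (Borodin et al., 1992), and the worst-case randomized ratio is $\Theta(\log^2 n)$ (Bubeck et al., 2021, 2023). For CFC, the worst-case ratio is linear in the dimension (Sellke, 2020).

*Learning-augmented* algorithms try to do better by following untrusted advice (Lykouris and Vassilvitskii, 2018). They are judged by their *consistency*, the competitive ratio against the advice, and their *robustness*, the ratio against the offline optimum. For MTS, the usual approach treats the advice and a $C$-competitive baseline as black boxes and competes with both. In this way, Antoniadis et al. (2020) obtain $9$-consistency and $9C$-robustness. Christianson et al. (2022) obtain $(3+\mathcal O(\epsilon))$-consistency and $(5+\mathcal O(\epsilon^{-2}))C$-robustness, and show that deterministic switching rules cannot have consistency below $3$ while remaining robust.

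The closest work to ours is that of Christianson, Shen, and Wierman (2023). Their randomized algorithm DART is $(1+\epsilon)$-consistent and $2^{\mathcal O(1/\epsilon)}C$-robust, and they prove a robustness lower bound of $2^{\Omega(1/\epsilon)}$. The two bounds have different constants in the exponent, the lower bound does not grow with $C$, and both concern small $\epsilon$.

Sharp randomized tradeoffs have been obtained for search games (Angelopoulos et al., 2024) and online bidding (Degryse et al., 2026). Chen et al. (2026) give tight bounds for $k$-server near consistency $1$, with consistency required only for perfect predictions. For general MTS, the following question remains: *what is the smallest factor by which $c$-consistency must inflate the competitive ratio?*

**Contributions.** We determine this factor for every fixed $c>1$, in the worst case over metric spaces and in the limit of large $C$. Guarantees are strict, meaning that they have no additive constant, and the adversary is oblivious. The answer is the function $\rho$ of Section 2.3.

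Our main results are lower bounds. For each $r<\rho(c)$, every finite metric space with optimal ratio $C$ can be rescaled and extended by a bounded number of points so that its strict ratio is at most $C+\mathcal O_{c,r}(1)$, yet no $c$-consistent algorithm is $rC$-robust (Theorem 4.1). Likewise, for large $n$ there is a norm on $\mathbb R^n$ in which no $c$-consistent CFC algorithm is $rn$-robust (Theorem 4.2). An algorithm we call TETHER matches both bounds up to lower-order terms (Theorem 3.1). We also find the corresponding curve for deterministic MTS algorithms (Theorems 5.1 and 5.2). Table 1 summarizes these results.

Table 1: Robustness given a $C$-competitive baseline. Our lower bounds hold on suitable spaces, for fixed $c$, as $C$ or $n$ tends to infinity.

| Problem | Reference | Consistency | Upper bound | Lower bound |
|---|---|---|---|---|
| Randomized MTS | Christianson et al. (2023) | $1+\epsilon$ | $\mathcal O(e^{4/\epsilon}/\epsilon)\,C$ | $\Omega(\epsilon\,4^{1/\epsilon})$ |
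| | **This work** | $c>1$ | $\rho(c)C+\mathcal O_c(C^{2/3})$ | $(\rho(c)-o(1))C$ |
| Deterministic MTS | Antoniadis et al. (2020) | $9$ | $9C$ | |
| | **This work** | $c>3$ | $(\frac{c+1}{c-3})^2C+\mathcal O_c(C^{2/3})$ | $((\frac{c+1}{c-3})^2-o(1))C$ |
| CFC in $\mathbb R^n$ | Christianson et al. (2023) | $1+\epsilon$ | $\mathcal O(e^{4/\epsilon}/\epsilon)\,n$ | $\Omega(\epsilon\,4^{1/\epsilon})$ |
| | **This work** | $c>1$ | $\rho(c)n+\mathcal O_c(n^{2/3})$ | $(\rho(c)-o(1))n$ |

For example, at consistency $9$ the optimal factor is about $1.06$ with randomization and $25/9$ without it. In fact $\rho(c)-1$ decays exponentially in $c$, while for rules that combine two arbitrary algorithms the analogous loss is $\Omega(1/\log c)$. TETHER avoids this limit by changing the baseline's input, so that the baseline stays near the starting point. To do so, it computes the offline optimum of each prefix of the instance.

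Our lower bounds begin with an idea of Christianson et al. (2023): the advice escapes along a line. We interleave this escape with many small, hard instances placed at the foot of the line. The main technical step is a random schedule for alternating between the two. Under this schedule, the cost of every algorithm obeys the same submartingale inequality, and the equation defining $\rho$ appears as a boundary condition.

**Notation.** We write $\overline{\mathbb R}_+=[0,\infty]$, and $\Delta(Y)$ for the set of distributions on $Y$. Subscripts in $\mathcal O_c(\cdot)$ list the parameters on which the constant may depend.

## 2 MODEL & PRELIMINARIES

### 2.1 Metrical Task Systems and Localizable Special Cases

A *problem* consists of a metric space $(X,d)$, a start $x_0\in X$, and a family $\mathcal F$ of functions $X\to\overline{\mathbb R}_+$, none identically infinite. An instance is a finite sequence $f_1,\dots,f_T\in\mathcal F$. After seeing $f_t$, an online algorithm ALG chooses $x_t$ and pays $f_t(x_t)+d(x_{t-1},x_t)$. Its cost through time $t$ is $\mathrm C_{\rm ALG}(1,t)$, and its total cost is $\mathrm C_{\rm ALG}$. We write $O_t$ for the offline optimal cost of $f_1,\dots,f_t$.

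In MTS, all functions are allowed. In CFC, $X$ is a finite-dimensional normed space, and the functions are convex and lower semicontinuous.

**Definition 2.1.** *A problem is **localizable** if, for every $f\in\mathcal F$ and every closed ball $B$ centered at $x_0$, the function $f+\infty\cdot\mathbb 1_{x\notin B}$ belongs to $\mathcal F$ or is identically infinite.*

MTS, CFC, and convex body chasing are localizable. The $k$-server problem is not.

### 2.2 Consistency, Robustness, and Black-Box Combination

An advice algorithm ADV reveals a decision $a_t$ together with each $f_t$. Neither the instance nor the advice depends on the random choices of ALG.

**Definition 2.2.** ALG *is $C$-**competitive** if $\mathbb E[\mathrm C_{\rm ALG}]\le C\cdot O_T$ on every instance, and $C$-**robust** if this holds for all advice. It is $c$-**consistent** if $\mathbb E[\mathrm C_{\rm ALG}]\le c\,\mathbb E[\mathrm C_{\rm ADV}]$ for every instance and all advice.*

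The *asymptotic ratio* of a finite metric space is the infimum of the ratios achievable for MTS when an additive constant is allowed.

A rule for combining algorithms is $(c,r)$-*bicompetitive* if, for every pair (ADV, ROB), its expected cost is at most $c$ times that of ADV and at most $r$ times that of ROB. The proof of Theorem 4.1 of Christianson et al. (2023) compares two online trajectories. Exchanging their roles shows that every $(c,1+\delta)$-bicompetitive rule for MTS has $c=2^{\Omega(1/\delta)}$.

### 2.3 The Tradeoff Curve

For $u\in(0,1)$, define $v>u$ and $I$ by

$$I:=\int_u^v\frac{e^s}{s}\,ds=\frac{e^v}{v}+\frac{e^u}{1-u},\tag{1}$$

and set

$$c=1+\frac{2e^v}{I},\qquad \rho(c)=1+\frac{e^u}{uI}.\tag{2}$$

**Proposition 2.3.** *Equations (1) and (2) define a smooth function $\rho:(1,\infty)\to(1,\infty)$, and $v$ increases with $c$. Moreover,*

$$\rho(1+\epsilon)\sim e^{1+2/\epsilon}\quad(\epsilon\to0),\qquad \rho(c)-1\sim\frac c2\,e^{(1-c)/2}\ \text{ and }\ v\sim\frac c2\quad(c\to\infty).$$

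The proof is in Supplementary Section A. We also define $\rho_{\det}(c)=\left(\frac{c+1}{c-3}\right)^2$ for $c>3$, and $\rho_{\det}(c)=\infty$ for $1<c\le3$. Some approximate values follow.

| $c$ | 2 | 3 | 5 | 9 |
|---|---|---|---|---|
| $\rho(c)$ | 10.05 | 2.75 | 1.40 | 1.06 |
| $\rho_{\det}(c)$ | $\infty$ | $\infty$ | 9 | 2.78 |

## 3 A TETHERED ALGORITHM FOR METRICAL TASK SYSTEMS

Fix $c>1$ and its parameters $u,v,I$. Let $P(s)=0$ for $s\le u$, let $P(s)=1$ for $s\ge v$, and let

$$P(s)=\frac1I\int_u^s\frac{e^y}{y}\,dy\qquad(u\le s\le v).$$

We use the conventions $0/0=0$ and $R/0=\infty$ for $R>0$.

> **Algorithm 1:** TETHER(ADV, ROB; $c,K,\gamma$)
>
> **Input:** Algorithms ADV, ROB; parameters $c>1$, $K>2$, $\gamma>0$.
>
> Draw $U$ uniformly from $(0,1)$ and set $A_0=R_0=\theta_0=0$. For $t=1,\dots,T$:
>
> 1. Observe $f_t$ and $a_t$, and compute $O_t$.
> 2. Give $\tilde f_t=f_t+\infty\cdot\mathbb 1_{d(x,x_0)>KO_t}$ to ROB, and receive its decision $r_t$.
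> 3. Set $A_t=\mathrm C_{\rm ADV}(1,t)$ and $R_t=\mathrm C_{\rm ROB}(1,t)+\frac K\gamma O_t$.
> 4. Set $\theta_t=1$ if $U<P\big(\frac{R_t}{2A_t}\big)$, and $\theta_t=0$ otherwise.
> 5. Play $a_t$ if $\theta_t=1$, or if $\theta_{t-1}=1$ and $R_t-R_{t-1}>2(A_t-A_{t-1})$. Otherwise play $r_t$.

Line 2 confines ROB to a growing ball. Working in a ball of radius comparable to the optimum is standard in convex body chasing, where it costs a constant factor (e.g., Bansal et al., 2018). We show that line 2 costs only a factor $\frac K{K-2}$. When $1\ll K\ll C$, the baseline therefore keeps nearly all of its guarantee, and its distance from $x_0$ is negligible compared with $C\cdot O_t$.

The two algorithms now play different roles. Leaving the advice may cost as much as it has spent so far, as in linear search (Beck and Newman, 1970; Kao et al., 1996). Staying with the baseline resembles paying rent (Karlin et al., 1994). Accordingly, the switching density $e^s/s$ is the product of the classical densities for these two problems.

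**Theorem 3.1.** *Let* ROB *be a $C$-competitive, possibly randomized algorithm for a localizable problem. Then* TETHER *has consistency $(1+2v\gamma)c$ and robustness*

$$(1+2v\gamma)\,\rho(c)\left(\frac{K}{K-2}\,C+\frac K\gamma\right).$$

*In particular, for every $c>1$ the problem has a randomized $c$-consistent algorithm with robustness $\rho(c)C+\mathcal O_c(C^{2/3})$.*

**Corollary 3.1.1.**

*i. For every $c>1$, CFC in any $n$-dimensional normed space has a deterministic $c$-consistent algorithm with robustness $\rho(c)n+\mathcal O_c(n^{2/3})$.*

*ii. Let $\delta\in(0,\frac12]$. Every localizable problem with a $C$-competitive algorithm has a randomized $(1+\delta)C$-robust algorithm with consistency $\mathcal O(\delta^{-3}\log\frac1\delta)$. If $C$ exceeds a threshold of order $\delta^{-3}\log\frac1\delta$, the consistency can be taken to be $(2+o(1))\ln\frac1\delta$ as $\delta\to0$.*

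Both results are proved in Supplementary Section B. By part ii, the exponential cost that bicompetitive rules pay for nearly optimal robustness is avoidable on every metric space.

## 4 MATCHING LIMITS ON ROBUSTNESS AND CONSISTENCY

The constant $\rho(c)$ cannot be improved. Moreover, any finite metric space with a large ratio can serve as the core of a tight example.

**Theorem 4.1.** *For all $c>1$ and $0<r<\rho(c)$, there is an integer $m$ with the following property. Let $Y$ be a finite metric space with $|Y|\ge2$ and randomized asymptotic ratio $C$. Then there are a space $X$, consisting of a rescaled copy of $Y$ and at most $m$ further points, and a start $x_0\in X$, such that:*

*i. MTS on $X$ has a $(C+m)$-competitive randomized algorithm;*

*ii. no randomized algorithm for MTS on $X$ is both $c$-consistent and $rC$-robust.*

Letting $C\to\infty$ shows that the leading constants in Theorem 3.1 and in the logarithmic bound of Corollary 3.1.1.ii are optimal. Convexity does not help in the worst case over norms.

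**Theorem 4.2.** *Let $c>1$ and $0<r<\rho(c)$. For every sufficiently large $n$, there is a norm on $\mathbb R^n$ in which no randomized CFC algorithm is both $c$-consistent and $rn$-robust. This holds even when every cost function is the indicator of a polytope.*

Together with Corollary 3.1.1.i, this shows that the best robustness available in all $n$-dimensional norms is $(\rho(c)+o(1))n$. Both theorems remain true if consistency is required only on instances where the advice is exactly optimal.

The proofs, in Supplementary Section C, reduce to the following *escape game* with integer parameters $M,N$. Initially $(A,R,V)=(M,1,0)$, and the player chooses $p\in[0,1]$. In each move the adversary announces one of two actions, subject to $A,R\le MN$, and the player replaces $p$ by some $p'\in[0,1]$.

- **Advance:** $V$ increases by $A|p'-p|+p'$, and then $A$ increases by $1$.
- **Block:** $V$ increases by $A|p'-p|+1-p'$, and then $R$ increases by $1$.

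Here $A$ represents the distance the advice has traveled, $R$ the online cost of staying behind, $p$ the weight on the advice, and $V$ the player's cost. A strategy *achieves* $(c,r)$ if, initially and after every sequence of moves,

$$V+(1-p)A\le cA\qquad\text{and}\qquad V+pA\le rR.\tag{3}$$

**Lemma 4.3.** *If $c>1$ and $0<r<\rho(c)$, there is an $N$ such that, for all sufficiently large $M$, no strategy achieves $(c,r)$.*

To implement blocks in MTS, we treat a small cluster as one state with inflated service costs, as in unfair task systems (Bartal et al., 1997). In CFC, we use the hypercube faces of Friedman and Linial (1993). We combine them with the $\ell^1$ encoding of a line used by Christianson et al. (2023), which goes back to Bubeck et al. (2021).

## 5 THE TRADEOFF WITHOUT RANDOMIZATION

Tethering also improves the classical method of alternating between two algorithms with geometrically growing budgets (Fiat et al., 1994; Antoniadis et al., 2020; Christianson et al., 2022).

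**Theorem 5.1.** *If a localizable problem has a deterministic $C$-competitive algorithm, then for every $c>3$ it has a deterministic $c$-consistent algorithm with robustness $\rho_{\det}(c)C+\mathcal O_c(C^{2/3})$.*

**Theorem 5.2.** *Let $c>1$ and $0<r<\rho_{\det}(c)$. The conclusion of Theorem 4.1 holds with "deterministic" in place of "randomized" throughout.*

The proofs are in Supplementary Section D. Thus, in the worst case over metric spaces and for large $C$, deterministic $(1+\delta)C$-robustness requires consistency $(8+o(1))/\delta$. Randomization reduces this to $(2+o(1))\ln(1/\delta)$.

## 6 CONCLUDING REMARKS

We have found the leading constant in the worst-case tradeoff between robustness and consistency for MTS, with and without randomization, and for CFC. Our lower bounds fix $c$, let the competitive ratio grow, and use spaces built for the purpose. Particular spaces may admit better tradeoffs.

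Two questions remain: (i) what is the true order of the $\mathcal O_c(C^{2/3})$ term, and (ii) does the logarithmic consistency of Corollary 3.1.1.ii hold without a lower bound on $C$?

---

# Supplementary Material

## A Proof of Proposition 2.3

The function $v\mapsto\int_u^v e^s s^{-1}ds-e^v/v$ is negative at $v=u$ and has derivative $e^v/v^2$. Hence (1) has a unique solution $v$, which is smooth in $u$. Differentiating in $u$ gives

$$\frac{e^v}{v^2}\,v'=\frac{e^u}{u(1-u)^2}>0,\qquad (Ie^{-v})'=-e^{u-v}\left(\frac{v'}{1-u}+\frac1u\right)<0.$$

Since $Ie^{-v}=2/(c-1)$, we have $dc/du>0$.

As $u\to0$, we must have $v\to0$, since otherwise only the left side of (1) would diverge. Thus

$$I=\ln\frac vu+o(1)=\frac1v+2+o(1),\qquad \frac2{c-1}=\frac1v+\frac{e^{u-v}}{1-u}=\frac1v+1+o(1).$$

It follows that $c\to1$ and $\rho(c)\sim v/u\sim e^{1+2/(c-1)}$.

As $u\to1$, equation (1) forces $v\to\infty$. Integration by parts gives $I=\frac{e^v}v\left(1+\frac1v+\mathcal O(v^{-2})\right)$. Hence $c=2v-1+o(1)$ and $\rho(c)-1\sim ve^{1-v}\sim\frac c2e^{(1-c)/2}$. The two limits also show that $c$ ranges over all of $(1,\infty)$. □

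## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

We first bound the cost of tethering.

**Lemma B.1.** *The optimal cost of $\tilde f_1,\dots,\tilde f_T$ is at most $\kappa O_T$, where $\kappa=\frac K{K-2}$.*

*Proof.* We use induction on $T$. If $O_T=0$, then ROB pays nothing on $f_1,\dots,f_T$. Staying at $x_0$ is therefore free, and it remains free under $\tilde f$.

Otherwise, take a trajectory $o_1,\dots,o_T$ whose cost $V$ under $f$ is less than $KO_T$. If $d(x_0,o_t)\le KO_t$ for all $t$, its cost under $\tilde f$ is also $V$. If not, let $t$ be the last time this inequality fails. Then $O_t<V/K$, and so $t<T$. By induction, some trajectory serves $\tilde f_1,\dots,\tilde f_t$ at cost less than $\kappa V/K$. Follow it, return to $x_0$, and continue with $o_{t+1},\dots,o_T$. The total cost is at most $2\kappa V/K+V=\kappa V$. Now let $V\to O_T$. □

By localizability, $\tilde f$ is thus a valid input for ROB, which almost surely stays inside the prescribed balls. Therefore

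$$d(x_0,a_t)\le A_t,\qquad d(x_0,r_t)\le\gamma R_t,\qquad \mathbb E[R_T]\le\left(\kappa C+\frac K\gamma\right)O_T.\tag{4}$$

Condition on the trajectories of ADV and ROB. Write $\Delta A=A_t-A_{t-1}$ and $\Delta R=R_t-R_{t-1}$.

If $f_t(a_t)=\infty$, the consistency bound is vacuous. In that case the algorithm takes $\Delta A$ to be a finite number large enough that $d(x_0,a_t)\le A_t$, $R_t\le2uA_t$, and $\Delta R\le2\Delta A$. It then plays $r_t$, and the analysis below is unaffected.

**The potential.** With $s=R/(2A)$, define

$$\Phi(A,R)=\begin{cases}\rho(c)R&s\le u,\\ AP(s)+R(1-P(s))+2Ae^s/I&u\le s\le v,\\ cA&s\ge v.\end{cases}$$

By (2), $\Phi$ is continuous. In the middle sector, the identity $sP'=e^s/I$ gives $\partial_A\Phi=P+sP'$ and $\partial_R\Phi=1-P+P'/2$. Hence, in each of the three sectors,

$$\partial_A\Phi\ge P+A|\partial_AP|,\qquad \partial_R\Phi\ge1-P+A|\partial_RP|.\tag{5}$$

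In particular, $\Phi$ is nondecreasing in each argument. Sending either argument to infinity yields

$$\Phi(A,R)\le\min\{cA,\rho(c)R\}.\tag{6}$$

**An interpolated cost.** Fix $t$, and let $(A(\tau),R(\tau))$ run linearly from $(A_{t-1},R_{t-1})$ to $(A_t,R_t)$ for $\tau\in[0,1]$. The ratio $s(\tau)$ is monotone, so $\theta(\tau)=\mathbb 1_{U<P(s(\tau))}$ changes at most once. Let

$$L_t=\int_0^1\big(\theta\,\Delta A+(1-\theta)\,\Delta R\big)\,d\tau+A(\tau^*),$$

where the last term is present only if $\theta$ changes, at time $\tau^*$. Averaging over $U$ and applying (5) gives

$$\mathbb E_U[L_t]=\int_0^1\left(P\,\Delta A+(1-P)\,\Delta R+A\left|\frac{dP}{d\tau}\right|\right)d\tau\le\Phi(A_t,R_t)-\Phi(A_{t-1},R_{t-1}).\tag{7}$$

If the segment starts at $(0,0)$, any change occurs at $\tau^*=0$ and costs nothing, so (7) still holds. Whenever a change occurs, we have

$$R_{t-1}\le R(\tau^*)\le2vA(\tau^*)\le2vL_t.\tag{8}$$

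**The actual cost.** Let $y_t=a_t$ if $\theta_t=1$, and $y_t=r_t$ otherwise, with $y_0=x_0$. TETHER pays at most $\sum_tD_t$, where $D_t=d(y_{t-1},x_t)+f_t(x_t)+d(x_t,y_t)$. We claim that $D_t\le(1+2v\gamma)L_t$. There are three cases.

(1) If $\theta$ does not change, then $D_t\le L_t$.

(2) If $\theta$ changes from $0$ to $1$, then $L_t=\tau^*\Delta R+A_t$. By (4), $D_t\le A_t+\gamma R_{t-1}$, and (8) gives the claim.

(3) If $\theta$ changes from $1$ to $0$, then

$$L_t=A_{t-1}+2\tau^*\Delta A+(1-\tau^*)\Delta R\ge A_{t-1}+\min\{2\Delta A,\Delta R\}.$$

When $\Delta R\le2\Delta A$, the algorithm plays $r_t$, so $D_t\le A_{t-1}+\gamma R_{t-1}+\Delta R$, and (8) applies. Otherwise it plays $a_t$, so $D_t\le A_{t-1}+2\Delta A+\gamma R_t$. Here $\theta_t=0$ implies $R_t\le2vA_t\le2vL_t$.

Summing over $t$, the conditional expected cost is at most $(1+2v\gamma)\Phi(A_T,R_T)$. The first assertion of the theorem follows from (4) and (6).

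For the second, take $K=2+C^{1/3}$ and $\gamma=(\sqrt c-1)/(2vC^{1/3})$. Run TETHER with parameter $c'=c/(1+2v\gamma)\in[\sqrt c,c]$. The value of $v$ belonging to $c'$ is no larger than that belonging to $c$, so the consistency is at most $c$. Smoothness gives $\rho(c')=\rho(c)+\mathcal O_c(C^{-1/3})$, and the robustness bound follows. □

### B.2 Proof of Corollary 3.1.1

(i) Sellke (2020) gives a deterministic $(n+1)$-competitive algorithm for finite-valued convex costs in any $n$-dimensional norm. To handle an extended-valued cost $f$, run it on $x\mapsto\min_y\{f(y)+2\|x-y\|\}$ and play the minimizing $y$. This preserves the ratio. Apply Theorem 3.1 and play $\mathbb E_U[x_t]$, which by convexity does not increase the cost.

(ii) Choose $c$ with $\rho(c)=1+\delta/5$. By Proposition 2.3, $c=(2+o(1))\ln\frac1\delta$ and $v=\mathcal O(\log\frac1\delta)$. Let $\gamma=\delta/(10v)$ and $K=2+10/\delta$. If $C\ge5K/(\gamma\delta)$, then TETHER has consistency $(1+\delta/5)c$ and robustness at most $(1+\delta/5)^2(1+2\delta/5)C\le(1+\delta)C$. Otherwise $C=\mathcal O(\delta^{-3}\log\frac1\delta)$, and ROB itself is $C$-consistent and $C$-robust. □

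## C Proofs for Section 4

### C.1 Proof of Lemma 4.3

By continuity, choose $\bar c>c$ with $\rho(\bar c)>r$. In this proof, $u,v,I,P$ are those belonging to $\bar c$, and implied constants depend only on $c$ and $r$. Let $N_0$ be a large integer, let $N=\lceil2v+1\rceil N_0$, and let $M$ be large compared with $N$. Suppose that some strategy achieves $(c,r)$.

**The adversary.** It first plays blocks until $R=\lceil(u+v)M\rceil$. We call this moment the *start*. From then on it keeps a flag $j$, initially $1$, and advances when $j=1$ and blocks when $j=0$. After the player responds, it flips $j$ with probability $1/A$ following an advance, and with probability $1/(2A)$ following a block. Here $A$ is the updated value.

The adversary stops when $A=N_0M$, or when its next move would take $s=R/(2A)$ outside $[u,v]$. The play therefore stays within $A,R\le MN$ and has at most $2MN$ moves.

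**A submartingale.** Define

$$S=\begin{cases}V+pA&j=1,\\ V+(1-p)A&j=0.\end{cases}$$

An advance with response $p'$ raises $V+pA$ by at least $2p'$. The possible flip then adds $1-2p'$ to $S$ in expectation, for a total of at least $1$. A block raises $V+(1-p)A$ by at least $1-p'$. The possible flip then adds $p'-\frac12$ in expectation, for a total of at least $\frac12$. Thus, whatever the player does,

$$S-A-R/2\ \text{ is a submartingale.}\tag{9}$$

**Approximate martingales.** For $\alpha\in\mathbb R$ and $s\in[u,v]$, let

$$g^\alpha_j(s)=\frac{2e^s}I-(s-j)\big(2P(s)-\alpha\big),\qquad G^\alpha=A\,g_j^\alpha(s).$$

Dropping the superscript and using $sP'=e^s/I$, we find

$$s\,g_1'=g_0,\qquad g_0'=g_0-g_1.\tag{10}$$

An advance changes $s$ by $-s/(A+1)$, and a block changes it by $1/(2A)$. By Taylor's theorem, the expected changes of $G^\alpha$ in the two cases, including the flip, are

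$$(g_1-sg_1')+(g_0-g_1)+\mathcal O(1/A)\qquad\text{and}\qquad \tfrac12g_0'+\tfrac12(g_1-g_0)+\mathcal O(1/A).$$

Both are $\mathcal O(1/M)$ by (10). Hence, for each of the two values of $\alpha$ used below and at any stopping time of the play,

$$\mathbb E[G^\alpha]=G^\alpha_{\rm start}+\mathcal O(N).\tag{11}$$

**The advice travels far.** Take $\alpha=2e^u/(I(1-u))$, and write $h_j=g_j^\alpha$ and $H=G^\alpha$. Then $h_1(u)=0$, and equation (1) gives

$$h_0(v)=\frac{2v}I\left(\frac{e^v}v-I+\frac{e^u}{1-u}\right)=0.$$

Since $(h_0/s)'=-2e^s/(Is^2)<0$, we have $h_0>0$ on $[u,v)$. By (10), $h_1>0$ on $(u,v]$. So $h$ is nonnegative on $\{0,1\}\times[u,v]$, and it vanishes only at $(j,s)=(1,u)$ and $(0,v)$.

If the play stops with $A<N_0M$, then $(j,s)$ is within $\mathcal O(1/A)$ of one of these zeros, so $H=\mathcal O(1)$. Also, $H_{\rm start}=\Omega(M)$. For an integer $x\in(M,N_0M]$, apply (11) at the time when $A$ reaches $x$ or the play stops, whichever comes first. This gives

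$$\Omega(M)-\mathcal O(N)\le\mathcal O(1)+x\cdot\max h\cdot\Pr[A_{\rm end}\ge x].$$

Since $M$ is large compared with $N$, we obtain $\Pr[A_{\rm end}\ge x]=\Omega(M/x)$. Summing over $x$ yields

$$\mathbb E[A_{\rm end}]=\Omega(M\ln N_0).\tag{12}$$

**The player cannot afford this.** Let $F=A+R/2+G^1$. By (3), $S-F\le A\psi_j(s)$, where

$$\psi_1(s)=2rs-1-s-g^1_1(s),\qquad \psi_0(s)=c-1-s-g_0^1(s).$$

At the two zeros of $h$, equation (2) gives

$$\psi_1(u)=2u\big(r-\rho(\bar c)\big)<0,\qquad \psi_0(v)=c-\bar c<0.$$

By compactness, there are constants $\Lambda,\xi>0$ such that $\psi\le\Lambda h-\xi$ on $\{0,1\}\times[u,v]$. Hence $\xi A\le F+\Lambda H-S$ throughout the play. Taking expectations at the end and using (9) and (11), we get

$$\xi\,\mathbb E[A_{\rm end}]\le(F+\Lambda H-S)_{\rm start}+\mathcal O(N)=\mathcal O(M).$$

This contradicts (12) when $N_0$ is large. □

### C.2 Proof of Theorem 4.2

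Choose $c'>c$ and $r'>r$ with $r'<\rho(c')$, and let $N$ be given by Lemma 4.3 for $(c',r')$. Write $\nu=1-2/M$. Take $M$ large enough that the lemma applies and

$$c\le\nu c',\qquad r\le\nu^2r'.\tag{13}$$

Let $k=n-MN$, where $n$ is large enough that $k\ge\max\{MN,\nu n\}$. Give $\mathbb R^k\times\mathbb R^{MN}$ the norm $\|y\|_\infty+\|z\|_1$, and start at the origin. Let $\mathbf 1_A\in\mathbb R^{MN}$ be the sum of the first $A$ basis vectors, and set

$$B_A=\{(y,\pi\mathbf 1_A):\|y\|_\infty\le1,\ \pi\in[0,1]\}.$$

We translate each sequence of moves into a random instance. The first request is $B_M$, and an advance from $A$ is the request $B_{A+1}$. We also maintain a point $o\in\mathbb R^k$, initially $0$. A block adds $\zeta/k$ to $o$, for a fresh uniform $\zeta\in\{\pm1\}^k$, and then requests

$$\{(y,\pi\mathbf 1_A)\in B_A:\ y_i=(1-\pi)o_i\}\qquad\text{for } i=1,\dots,k.$$

Note that $\|o\|_\infty\le R/k\le1$. The advice sits at $(0,\mathbf 1_A)$ and pays $A$ in total. An offline solution sits at $(o,0)$ and pays at most $R/k$.

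Suppose ALG is $c$-consistent and $rn$-robust. Let $p$ be the expectation of its coordinate $\pi$. Since ALG is online, $p$ depends only on the moves so far, so it defines a strategy in the escape game. We show that each move costs ALG, in expectation, at least $\nu$ times the increase in $V$.

An advance costs at least $\|\pi'\mathbf 1_{A+1}-\pi\mathbf 1_A\|_1=A|\pi'-\pi|+\pi'$, which suffices by Jensen's inequality.

Within a block, let $\pi_i$ be the value of $\pi$ after request $i$, and let $y$ be the first component of ALG's position before that request. Request $i$ costs at least

$$|(1-\pi_i)o_i-y_i|+A|\pi_i-\pi_{i-1}|\ \ge\ |(1-\pi_{i-1})o_i-y_i|+(A-1)|\pi_i-\pi_{i-1}|.$$

The sign $\zeta_i$ is independent of the past, so the first term on the right has conditional mean at least $(1-\pi_{i-1})/k$. Let $J$ be the total variation of $\pi$ during the block. The expected cost of the block is at least

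$$\mathbb E\left[\frac1k\sum_{i=1}^k(1-\pi_{i-1})+(A-1)J\right]\ge\mathbb E\big[1-\pi_k+(A-2)J\big]\ge\nu\big(1-p'+A|p'-p|\big).\tag{14}$$

After any sequence of moves, consider two ways of ending the instance.

- Request the point $(0,\mathbf 1_A)$. This costs ALG at least $(1-p)A$ in expectation. The advice is optimal and has cost $A$, so $\nu(V+(1-p)A)\le cA$.
- Request the point $(o,0)$. This costs ALG at least $pA$ in expectation, so $\nu(V+pA)\le rnR/k\le rR/\nu$.

By (13), the strategy achieves $(c',r')$, contradicting Lemma 4.3. □

### C.3 Proof of Theorem 4.1

Choose $c',r',M,N,\nu$ as in Section C.2. Let $\lambda Y$ be $Y$ with all distances multiplied by $\lambda$, and let

$$X=\lambda Y\cup\{x_0,M,M+1,\dots,MN\}.$$

The added points are real numbers with their usual distances, and an added point $z$ is at distance $z$ from every point of $\lambda Y$. We set $x_0=1/(E_1C)$, for an absolute constant $E_1\ge1$ specified below. We then take $\lambda$ sufficiently small. In particular, $\lambda\operatorname{diam}(Y)\le2x_0$, so $X$ is a metric space.

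For a space $Z$, let $\omega_Z(\sigma)$ be the offline cost of a request sequence $\sigma$ in $Z$ when the starting point may be chosen freely.

**Proof of (ii).** Put $w(\sigma)=\omega_Y(\sigma)+\operatorname{diam}(Y)$. This bounds the offline cost in $Y$ from any start.

There is a finite set $\Sigma$ of request sequences on $Y$ such that no algorithm, even one choosing its own start, has expected cost at most $\nu Cw(\sigma)$ on every $\sigma\in\Sigma$. To see this, describe an algorithm by its marginal distribution after each request sequence, with movement charged by optimal transport. Algorithms then form a compact product of copies of $\Delta(Y)$, and each cost constraint defines a closed subset. If every finite family of constraints were satisfiable, all would be satisfiable together, and the asymptotic ratio would be at most $\nu C<C$.

Only finitely many deterministic behaviors have finite cost on $\Sigma$. The minimax theorem therefore gives a distribution $\mu$ on $\Sigma$ under which every algorithm, from any start, has expected cost at least $\nu C\bar w$, where $\bar w=\mathbb E_\mu[w]$.

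Take $\lambda=1/(k\nu C\bar w)$ for a large integer $k$, and scale service costs by $\lambda$ as well. A sample from $\mu$ now has expected online cost at least $1/k$ and expected offline cost at most $1/(k\nu C)$. For large $k$, every trajectory in $\lambda Y$ that has finite cost on a sample pays at most $1$ on it.

We translate moves into requests as follows. The first request, and each advance, is the function that vanishes on $\lambda Y\cup\{A\}$ and is infinite elsewhere, for the updated value of $A$. A block consists of $k$ independent samples from $\mu$, extended by $0$ at $A$ and by $\infty$ at the other added points. The advice sits at $A$ and pays $A-x_0$. An offline solution moves into $\lambda Y$ and has expected cost at most $x_0+(R-1)/(\nu C)\le R/(\nu C)$.

Suppose ALG is $c$-consistent and $rC$-robust. Let $\pi\in\{0,1\}$ indicate whether it is at $A$, and let $p=\mathbb E[\pi]$. An advance costs at least $A|\pi'-\pi|+\pi'$, as before.

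Within a block, let $\pi_i$ be the value of $\pi$ after sample $i$. Let $J_i$ count the crossings between $A$ and $\lambda Y$ during that sample, and put $J=\sum_iJ_i$. Condition on a history with $\pi_{i-1}=0$. Consider the algorithm on $\lambda Y$ that copies ALG until ALG leaves, and then finishes the sample at cost at most $1$. Its expected cost is at least $1/k$. Hence ALG's cost inside $\lambda Y$ during sample $i$, plus $J_i$, has conditional mean at least $1/k$. Each crossing costs a further $A$, so the expected cost of the block is again bounded below by (14).

Finally, end the instance by forcing ALG either to $A$ or into $\lambda Y$. In the first case the advice is optimal. The two endings give $\nu(V+(1-p)A)\le cA$ and $\nu(V+pA)\le rR/\nu$. By (13), this contradicts Lemma 4.3.

**Proof of (i).** We use a saturation argument in the style of Borodin et al. (1992).

**Lemma C.1.** *Let $Z\subset Z'$ be finite metric spaces with $\operatorname{diam}(Z')\le DL$, and suppose each point of $Z'\setminus Z$ is at distance at least $L$ from all other points. Suppose $Z$ has an algorithm with expected cost at most $\Gamma\omega_Z+L$ from any start. Then $Z'$ has an algorithm with expected cost at most $(\Gamma+E)\omega_{Z'}+EL$ from any start, where $E\ge1$ depends only on $D$ and $|Z'\setminus Z|$. The construction uses no additional randomness.*

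*Proof.* Divide time into phases. A point outside $Z$ is *saturated* once its total service cost in the phase, including the current request, reaches $L$. The set $Z$ is saturated once $\omega_Z$ of the phase reaches $L$.

The algorithm occupies the first unsaturated point outside $Z$, in a fixed order. When none remains, it runs the given algorithm in $Z$. The request that leaves everything saturated ends the phase and is served at one of its minimizers.

Once all points outside $Z$ are saturated, any trajectory that visits one of them pays at least $L$ in the phase. Thus $\omega_{Z'}=\omega_Z$ on the current phase while the algorithm runs in $Z$, and $\omega_{Z'}\ge L$ on each completed phase.

Every phase therefore has expected cost at most $(\Gamma+1)\omega_{Z'}(\text{phase})+E'L$, where $E'$ depends only on $D$ and $|Z'\setminus Z|$. Since $\omega_{Z'}$ is superadditive over phases, we may take $E=E'+1$. □

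For small $\lambda$, the space $\lambda Y$ has an algorithm with expected cost at most $(C+1)\omega_{\lambda Y}+x_0$ from any start. Apply Lemma C.1 to $\lambda Y\subset\lambda Y\cup\{x_0\}$ with $L=x_0$ and $D=2$. This gives an algorithm $\mathcal B_1$ and defines the absolute constant $E_1$. Since $E_1x_0\le1$, we may apply the lemma again to $\lambda Y\cup\{x_0\}\subset X$ with $L=1$ and $D=MN$. This gives an algorithm $\mathcal B_2$ and a constant $E_2$ depending only on $c$ and $r$.

Now stay at $x_0$ while $O_t<x_0$, then run $\mathcal B_1$ while $O_t<1$, and then run $\mathcal B_2$. Staying is optimal in the first stage. Through the second stage, an optimal trajectory remains in $\lambda Y\cup\{x_0\}$. In each of the last two stages, the relevant $\omega$ is thus at most the increase in $O_t$ during that stage.

The additive terms $E_1x_0$ and $E_2$ arise only if $O_T\ge x_0$ and $O_T\ge1$, respectively. The competitive ratio is therefore at most $C+1+2E_1+2E_2$. Taking $m\ge\max\{MN,\,1+2E_1+2E_2\}$ completes the proof. □

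## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Define $r_t,A_t,R_t$ as in Algorithm 1, with $K=2+C^{1/3}$ and $\gamma=C^{-1/3}$. Fix $\beta>1$ and $z>0$. For $i\in\mathbb Z$, regime $\mathcal A_i$ follows ADV and is available while $A_t\le\beta^i$. Regime $\mathcal R_i$ follows ROB and is available while $R_t\le z\beta^i$.

While $\min\{A_t,R_t\}=0$, stay at $x_0$ at no cost. Afterwards, use the first available regime in the order $\dots,\mathcal A_i,\mathcal R_i,\mathcal A_{i+1},\dots$

For the analysis, route every change of regime through $x_0$. Regime $\mathcal A_i$ then costs at most $2\beta^i$, and at most $A_T$ if it is the last one. By (4), regime $\mathcal R_i$ costs at most the increase in $R_t$ during it, plus $2\gamma z\beta^i$.

If the last regime is $\mathcal A_i$, then $A_T>\beta^{i-1}$, and the total cost is at most

$$A_T+z\beta^{i-1}+\frac{2(1+\gamma z)\beta^i}{\beta-1}\le\left(1+z+\frac{2(1+\gamma z)\beta}{\beta-1}\right)A_T.\tag{15}$$

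If it is $\mathcal R_i$, then $R_T>z\beta^{i-1}$, and the total cost is at most

$$R_T+\frac{2(1+\gamma z)\beta^{i+1}}{\beta-1}\le\left(1+\frac{2(1+\gamma z)\beta^2}{z(\beta-1)}\right)R_T.\tag{16}$$

Each right-hand side also bounds the cost in the other case. In regime $\mathcal A_i$, we have $A_T\le\beta^i$ and $R_T>z\beta^{i-1}$, so the left side of (15) is at most the right side of (16). In regime $\mathcal R_i$, we have $R_T\le z\beta^i$ and $A_T>\beta^i$, so the left side of (16) is at most the right side of (15).

Now choose

$$\beta=\frac{2(c-1)}{c-3},\qquad z=\frac{(c-1)(c-3)}{c+1}\left(1+\frac{2\gamma\beta}{\beta-1}\right)^{-1}.$$

The factor in (15) equals $c$. The factor in (16) equals $1+\frac{8(c-1)}{(c-3)^2}+\mathcal O_c(\gamma)=\rho_{\det}(c)+\mathcal O_c(\gamma)$. The result follows from (4). □

### D.2 Proof of Theorem 5.2

**Lemma D.1.** *If $c>1$ and $0<r<\rho_{\det}(c)$, there is an $N$ such that, for all sufficiently large $M$, no strategy with $p\in\{0,1\}$ achieves $(c,r)$.*

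*Proof.* We may assume $r>1$. The quantity

$$\xi=2\sqrt{(r-1)\kappa}-(r-1)(\kappa-1)$$

is positive at $\kappa=(c-1)/2$, because $r<\rho_{\det}(c)$. Fix a slightly larger $\kappa$ for which it remains positive. Take $M>\max\{r,3\}$ large enough that $\kappa(2-3/M)\ge c-1$.

Suppose a strategy achieves $(c,r)$. By (3), it starts with $p=0$. The adversary advances when $p=1$ and blocks when $p=0$.

Consider $W=V-pA-R$, which starts at $-1$ and changes only when $p$ does. It falls by $1$ when $p$ rises. It grows by $2(A-1)$ when $p$ falls, where $A$ is the updated value. Let $(x_i,y_i,W_i)$ be the value of $(A,R,W)$ just after $p$ rises for the $i$th time. Then

$$W_1=-2,\qquad W_i-W_{i-1}=2x_i-3\ge(2-3/M)x_i\quad(i\ge2).$$

In particular, $W_i>0$ for $i\ge2$.

The first constraint in (3), just after the $i$th rise, gives $y_i\le(c-1)x_i-W_i$. The second, just after the following fall, gives $W_{i+1}\le(r-1)y_i$. Hence, for $i\ge2$,

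$$W_{i+1}\le(r-1)\big((\kappa-1)W_i-\kappa W_{i-1}\big).$$

For $i\ge3$, the positive ratios $q_i=W_i/W_{i-1}$ therefore satisfy

$$q_{i+1}\le(r-1)(\kappa-1)-\frac{(r-1)\kappa}{q_i}\le q_i-\xi,$$

where the last step is the AM–GM inequality. Since $q_4\le(r-1)\kappa$, the number of rises is bounded in terms of $c$ and $r$.

On the other hand, (3) gives $A\le rR$ while $p=1$, and $R=V-W\le cA+2$ while $p=0$. So $p$ must keep changing, and $\max\{A,R\}$ grows by at most a constant factor between changes. If $N$ is large in terms of $c$ and $r$, the adversary forces too many rises while keeping $A,R\le MN$. □

We now repeat Section C.3, with Lemma D.1 in place of Lemma 4.3. The parameters $c',r'$ can be chosen as before, since $\rho_{\det}$ is continuous as a map into $(1,\infty]$. The proof of (i) adds no randomness, so only the blocks need to change.

Compactness of a product of copies of $Y$ gives a finite set $\Sigma$ such that every deterministic algorithm, from any start, pays more than $\nu Cw(\sigma)$ on some $\sigma\in\Sigma$. Call $\lambda\nu Cw(\sigma)>0$ the *weight* of $\sigma$, and take $\lambda$ small enough that all weights are at most $2/M$.

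A block presents scaled sequences from $\Sigma$ until their total weight lies in $[\nu,1]$. Whenever ALG is in $\lambda Y$, choose a sequence on which it either leaves $\lambda Y$ or pays at least the weight. Otherwise choose any sequence. The offline cost of the block is at most $1/(\nu C)$.

If ALG stays in $\lambda Y$ throughout the block, it pays at least $\nu$, while $V$ increases by $1$. If it stays at $A$, then $V$ does not increase. If it crosses, it pays at least $A\ge\nu(A+1)$, while $V$ increases by at most $A+1$. In every case it pays at least $\nu$ times the increase in $V$. The two endings from Section C.3 then give a strategy with $p\in\{0,1\}$ that achieves $(c',r')$, contradicting Lemma D.1. □
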